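# A SECOND-MOMENT PROOF OF LOW'S THEOREM ON NONPARAMETRIC CONFIDENCE INTERVALS

Claude

*Autonomous unpublished manuscript*

> Low (1997) showed that a confidence interval for a density at a point, valid over a class with bounded $k$th derivative, has expected length of order at least $n^{-k/(2k+1)}$ at every interior density. A short finite-sample proof is given. One application of the Cauchy–Schwarz inequality replaces the total variation and Hellinger estimates, and no limits are taken. The proof covers all confidence levels and all measurable confidence sets. Two examples show that conditions left implicit in the original statements cannot be omitted.

*AMS subject classification.* Primary 62G07; secondary 62G15.
*Key words and phrases.* Confidence intervals, density estimation, expected length.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on the line, and suppose that a confidence interval for $f(0)$ is wanted. For an integer $k\ge1$ and positive numbers $a$ and $M$, put

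$$\mathscr F(a,k,M)=\Big\{f:\ f\ge0,\ \int f=1,\ f(0)\le a,\ \|f^{(k)}\|_\infty\le M\Big\}.$$

Given $0<\alpha<1$, the interval $C_n$ is required to satisfy

$$P_f\big(f(0)\in C_n\big)\ge1-\alpha\qquad\text{for all }f\in\mathscr F(a,k,M).\tag{1}$$

The best fixed-length intervals have length of order $n^{-k/(2k+1)}$ [Donoho (1994)]. One might hope that an interval of random length could be much shorter when $f$ happens to be very smooth. The main conclusion of Low (1997), his Theorem 2, rules this out. Write $\mu$ for Lebesgue measure, and let

$$y=f(0),\qquad b=M-\|f^{(k)}\|_\infty .$$

In the form of his display (33), the theorem says that for $\gamma>0$ and large $n$,

$$E_f\,\mu(C_n)\ge(1-\alpha-\gamma)\,D(\gamma)\,y^{k/(2k+1)}\,b^{1/(2k+1)}\,n^{-k/(2k+1)},\tag{2}$$

where $D(\gamma)>0$ does not depend on $f$, $n$, $a$ or $M$.

Two approaches to such bounds are standard. Low first bounds the expected length by a total variation modulus of continuity (his Theorem 1). He then perturbs $f$, expands the Hellinger distance asymptotically, and passes to total variation between the product measures by an inequality of Le Cam. Finally he tunes the perturbation to make this distance small.

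The other approach uses only two hypotheses. If their functional values differ by $d$ and their laws differ by at most $v$ on every event, then an interval contains both values with probability at least $1-2\alpha-v$. Its expected length is therefore at least $(1-2\alpha-v)d$. See Cai and Low (2004) and Lemma 1 of Cai and Guo (2017). Here too $v$ must be estimated through another divergence and made small. Moreover, this argument does not give all of (2), since it is vacuous for $\alpha\ge1/2$.

Both approaches lose probability by subtraction, and so both need two laws that are close. In the proof below probability is lost by a constant factor, and it is enough that a likelihood ratio have bounded second moment. That moment is computed exactly. Thus the modulus, the comparison of distances, the asymptotic expansion and the tuning all disappear. One perturbation serves for every $\alpha$ and $\gamma$.

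The ingredients are known. Writing expected length as an integral of inclusion probabilities is due to Pratt (1961). Low uses this device along a line segment, as we do, and our perturbation is his rescaled bump. Armstrong and Kolesár (2018) combine Pratt's identity with the Neyman–Pearson lemma to obtain exact bounds in Gaussian regression. The Cauchy–Schwarz change of measure is the one behind the constrained risk inequalities of Brown and Low (1996) and Duchi and Ruan (2018). Related $\chi^2$ bounds for Bayes risk appear in Chen, Guntuboyina and Zhang (2016). The point of this note is that Pratt's identity and this change of measure suffice for (2).

Two qualifications to Low's statements are needed. First, we prove (2) for each $f$ and all large $n$, uniformly over $y\ge\varepsilon$ and $b\ge\varepsilon$, and indeed whenever $nb^2y^{2k}$ exceeds a constant. The margin $b\ge\varepsilon$ appears in Low's Introduction but not in his Theorem 2, and with no condition on $b$ the uniform statement is false (Remark 2). Second, his Theorem 1 is false without a hypothesis that its proof uses (Remark 1). We do not need that theorem, but include it, with the hypothesis, as Theorem 1(b). The one-line argument for that part is Low's own.

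Section 2 contains the general inequality, and Section 3 deduces (2). The remarks are not used in the proof.

## 2. A general lower bound

Let $X$ have law $P_f$, where $f$ ranges over a convex set $\mathscr F$, and let $T$ be a linear functional. A confidence set $C(X)\subset\mathbb R$ is assumed to be such that $\{(x,u):u\in C(x)\}$ is measurable. Fix $f_0,f_1\in\mathscr F$ and put

$$f_t=f_0+t(f_1-f_0)\quad(0\le t\le1),\qquad d=|Tf_1-Tf_0|.$$

Write $P_t$ and $E_t$ for probability and expectation under $f_t$, and let $\|P-Q\|=2\sup_A|P(A)-Q(A)|$. We use the conventions $0/0=0$ and $u/0=\infty$ for $u>0$.

**THEOREM 1.** *Suppose that $P_f(Tf\in C(X))\ge1-\alpha$ for all $f\in\mathscr F$.*

*(a) If $X=(X_1,\dots,X_n)$ is an i.i.d. sample from the density $f$, and $\int(f_1-f_0)^2/f_0\le1/n$, then*

$$E_0\,\mu(C(X))\ge e^{-1}(1-\alpha)^2\,d.$$

*(b) In any model, if $\|P_t-P_0\|\le t\varepsilon$ for $0\le t\le1$, then*

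$$E_0\,\mu(C(X))\ge(1-\alpha-\varepsilon/4)\,d.$$

**PROOF.** Let $A_t$ be the event $\{Tf_t\in C(X)\}$, so that $P_t(A_t)\ge1-\alpha$. The point $Tf_t$ moves at constant speed through an interval of length $d$. Hence, by Tonelli's theorem,

$$E_0\,\mu(C(X))\ge d\int_0^1P_0(A_t)\,dt.\tag{3}$$

In case (a), $f_1$ vanishes almost everywhere on $\{f_0=0\}$, so $dP_t/dP_0$ is $L_t=\prod_i f_t(X_i)/f_0(X_i)$. By independence and $\int(f_1-f_0)=0$,

$$E_0L_t^2=\Big(1+t^2\int\frac{(f_1-f_0)^2}{f_0}\Big)^n\le e.$$

The Cauchy–Schwarz inequality now gives

$$(1-\alpha)^2\le\big(E_0L_t1_{A_t}\big)^2\le e\,P_0(A_t).$$

In case (b), $P_0(A_t)\ge1-\alpha-t\varepsilon/2$. Substitution in (3) proves both claims. □

Suppose that $\|P_t-P_0\|\le t\|P_1-P_0\|$ along every segment from $f_0$, as happens when $f\mapsto P_f$ is affine. Taking the supremum in (b) over $f_1$ then gives Low's Theorem 1:

$$E_0\,\mu(C(X))\ge\Big(1-\alpha-\frac\varepsilon4\Big)\sup\big\{|Tf_1-Tf_0|:\ f_1\in\mathscr F,\ \|P_1-P_0\|\le\varepsilon\big\}.\tag{4}$$

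## 3. Bounds for a density at a point

Fix a smooth function $g$, depending only on $k$ and supported in $[-1,1]$, such that

$$\int g=0,\qquad g(0)>0,\qquad\|g\|_\infty\le\tfrac12,\qquad\|g^{(k)}\|_\infty\le1.$$

The last two conditions are met by multiplying by a small constant. Let $f\in\mathscr F(a,k,M)$ have $y>0$ and $b>0$, since otherwise (2) is trivial.

We first bound $f$ from below near zero, uniformly over the class. Let $p$ be its Taylor polynomial of degree $k-1$ at zero. Then $|f(x)-p(x)|\le M|x|$ on $[-1,1]$, and so $\int_{-1}^1|p|\le1+M$. All norms on the polynomials of degree less than $k$ are equivalent. Hence the absolute values of the coefficients of $p$ sum to at most $B(1+M)$, where $B$ depends only on $k$. With $K=M+B(1+M)$ it follows that

$$y\le K,\qquad b\le K,\qquad f(x)\ge y-K|x|\quad\text{for }|x|\le1.\tag{5}$$

Define $h$ by $nb^2h^{2k+1}=y$, and suppose that

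$$nb^2y^{2k}\ge(2K)^{2k+1}.\tag{6}$$

This says exactly that $Kh\le y/2$. By (5), we then have $h\le1/2$, $bh^k\le y/2$, and $f\ge y/2$ on $[-h,h]$. Therefore

$$f_1(x)=f(x)-bh^kg(x/h)$$

is a density. It belongs to $\mathscr F(a,k,M)$, because $f_1(0)<y\le a$ and $\|f_1^{(k)}\|_\infty\le\|f^{(k)}\|_\infty+b=M$. Moreover,

$$\int\frac{(f_1-f)^2}{f}\le2h\cdot\frac{(bh^k/2)^2}{y/2}=\frac1n.$$

The class is convex, so Theorem 1(a) applies with $f_0=f$, with $T$ evaluation at zero, and with

$$d=g(0)\,bh^k=g(0)\,y^{k/(2k+1)}\,b^{1/(2k+1)}\,n^{-k/(2k+1)}.$$

Put $c=g(0)/e$, and note that $(1-\alpha)^2\ge4\gamma(1-\alpha-\gamma)$ for every $\gamma$. The following has been proved.

**THEOREM 2.** *There are constants $c=c(k)>0$ and $K=K(k,M)$ with the following property. If a confidence set $C_n$ satisfies* (1), *then for every $f\in\mathscr F(a,k,M)$ satisfying* (6),

$$E_f\,\mu(C_n)\ge c\,(1-\alpha)^2\,f(0)^{k/(2k+1)}\big(M-\|f^{(k)}\|_\infty\big)^{1/(2k+1)}\,n^{-k/(2k+1)}.$$

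*In particular,* (2) *then holds for all $\gamma>0$ with $D(\gamma)=4c\gamma$. It holds simultaneously for all $f\in\mathscr F(a,k,M-\varepsilon)$ with $f(0)\ge\varepsilon$ as soon as $n\ge(2K)^{2k+1}\varepsilon^{-(2k+2)}$.*

**REMARK 1.** The hypothesis of Theorem 1(b) is display (10) of Low (1997). It does not follow from convexity of $\mathscr F$, and without it (4) can fail. Take $n$ Bernoulli trials with success probability $\theta\in[0,1]$, and let $T\theta=\theta$, $\theta_0=0$, $\varepsilon=2$ and $\alpha<1/2$. The right side of (4) is $1/2-\alpha$ for every $n$. Yet the interval $\bar X\pm(4n\alpha)^{-1/2}$ has the required coverage by Chebyshev's inequality, and its length tends to zero.

For i.i.d. sampling from a convex class of densities, (4) is true with $\varepsilon/2$ in place of $\varepsilon/4$. Indeed, independently keep each observation with probability $t$, and otherwise redraw it from $f_0$. This operation fixes $P_0$ and sends $P_1$ to $P_t$, so $\|P_t-P_0\|\le\|P_1-P_0\|\le\varepsilon$. Hence $P_0(A_t)\ge1-\alpha-\varepsilon/2$, and (3) applies.

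**REMARK 2.** Read literally, Low's Theorem 2 asserts (2) for all $f$ with $f(0)>\varepsilon$ and all $n>N(\varepsilon,M)$, however small $b$ is. But the width $h$ of the perturbation does not tend to zero uniformly in $b$, and this assertion is false. We give a counterexample with $k=M=2$. By translation, the density may be evaluated at a point $s$ instead of zero.

Fix $\eta>0$ and a smooth density $f$ with $\|f''\|_\infty=2$ and $f(x)=x^2$ on $[0,2\eta]$. To obtain one, let $f'$ on $x\ge0$ consist of a small positive hump that begins as $2x$, followed by a negative hump of equal area. Extend $f$ evenly and put the remaining mass in a wide bump elsewhere.

Let $0<s<\eta$ and $a=s^2$. Put $J=[\eta,2\eta]$, $\kappa=1/\int_Jx\,dx$ and $\pi_q=\int_Jq$. For any $q$ in the class, $\Delta=q-f$ is concave on $[0,2\eta]$ and $\Delta(0)\ge0$. Thus $x\Delta(s)\ge s\Delta(x)$ for $x\in J$. Integrating over $J$ and using $q(s)\le a$, we get

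$$s^2+\kappa s(\pi_q-\pi_f)\le q(s)\le s^2.$$

Let $\hat\pi$ be the fraction of observations in $J$. By Chebyshev's inequality, the interval

$$C_n=\Big[\,s^2-\kappa s\big(|\hat\pi-\pi_f|+(n\alpha)^{-1/2}\big),\ s^2\,\Big]$$

has coverage at least $1-\alpha$ over the class.

Now take a smooth density $r$ that vanishes on $[0,2\eta]$ and has $\|r''\|_\infty\le1$, and set $q_n=(1-n^{-1/2})f+n^{-1/2}r$. This density is in the class, and $E_{q_n}|\hat\pi-\pi_f|\le2n^{-1/2}$. Hence

$$E_{q_n}\,\mu(C_n)\le\kappa\,(2+\alpha^{-1/2})\,s\,n^{-1/2}.$$

On the other hand, for $n>4$ the density $q_n$ has $y>s^2/2$ and $n^{-1/2}\le b\le2n^{-1/2}$. For $0<\gamma<1-\alpha$, the right side of (2) at $q_n$ is therefore at least

$$(1-\alpha-\gamma)\,D(\gamma)\,2^{-2/5}\,s^{4/5}\,n^{-1/2}.$$

Whatever the value of $D(\gamma)>0$, a small enough $s$ makes (2) fail for every $n>4$, although $y>\varepsilon=s^2/2$ throughout. Since $1\le nb^2\le4$ here, the sample size of order $b^{-2}$ required by (6) cannot in general be reduced.
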